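# The Sensitivities of a Smoothing Method for Second-order Cone Programming: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton matrix of a smoothing method for second-order cone programming also yields the derivative of the smoothed solution with respect to the right-hand side and the cost vector. We ask whether, at a strongly regular solution, the limits of these derivatives belong to Clarke's generalized Jacobian of the optimal solution. For the Chen-Harker-Kanzow-Smale (CHKS) function, they do if every cone in which the primal and dual solutions both vanish has dimension at most three. In every larger dimension they need not, although each product with a single vector remains correct. For strictly convex quadratic programs over one cone, CHKS is, up to scale, the only Chen-Mangasarian smoothing with this property in dimension three. In dimension four or more, no continuously differentiable smoothing of the Jordan absolute value has it for all such programs.

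**Keywords:** second-order cone programming, smoothing method, sensitivity analysis, generalized Jacobian, Jacobian consistency.

## 1. Introduction

A second-order cone program (SOCP) and its dual can be written [2] as

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\}. \tag{1}$$

The matrix $A$ has $m\ge1$ linearly independent rows, $K=K^{k_1}\times\cdots\times K^{k_n}$, and

$$K^k=\{(v_0,\bar v)\in R\times R^{k-1}: v_0\ge\|\bar v\|\},\qquad K^1=R_+ .$$

Put $z=(x,y,s)$ and $\theta=(b,c)$. The Chen-Harker-Kanzow-Smale (CHKS) function $\phi$ leads to the system

$$\Phi(z,\mu):=\begin{pmatrix}Ax-b\\ A^Ty+s-c\\ \phi(x,s,\mu)\end{pmatrix}=0,\qquad \phi(x,s,\mu)=x+s-\sqrt{(x-s)^2+4\mu^2e}, \tag{2}$$

where the square and the root are taken in the Jordan algebra of $K$, with unit $e$ [10]. This system describes the optimal solutions when $\mu=0$ and the central path when $\mu>0$.

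We fix data $\theta^*$ and a solution $z^*$ that is *strongly regular*: every matrix in Clarke's generalized Jacobian of $\Phi(\cdot,0)$ at $z^*$ is nonsingular. This is equivalent to Robinson's strong regularity and to primal and dual nondegeneracy [12]. The optimal solution $z(\theta)$ is then unique and Lipschitz continuous near $\theta^*$, but it need not be differentiable.

Chi and Chen [5] apply Newton's method to (2), with $\mu$ as a variable, and prove that accumulation points are optimal. They restrict their analysis to $n=1$ and regard this as no loss of generality. A smoothing method of polynomial complexity has since been found [7].

The Newton matrix $\Phi'_z$ of these methods has a second use. It gives the *sensitivity matrix*

$$\Phi'_z(z,\mu)^{-1}\begin{pmatrix}I&0\\0&I\\0&0\end{pmatrix}, \tag{3}$$

which at a zero of (2) is the derivative of that zero with respect to $\theta$. We call $z^*$ *consistent* if every limit of (3), as $z\to z^*$ and $\mu\downarrow0$, lies in the generalized Jacobian $\partial z(\theta^*)$. Is every strongly regular solution consistent?

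Derivatives of conic programs are needed whenever a program is part of a larger model [1, 17]. Smoothed solution maps have been used for this purpose in quadratic and bilevel programming [15, 16]. For polyhedral cones, consistency comes from the classical fact that a weighted least squares solution is a convex combination of basic solutions [3]. A version for barrier methods appears in [13].

For second-order cones, the closest result is due to Hayashi, Yamashita and Fukushima [11]. They prove that the smoothing function itself is Jacobian consistent in the sense of [4]. Hence the limits of (3) come from *inverses of convex combinations* of limiting unsmoothed Newton matrices. However, $\partial z(\theta^*)$ comes from *convex combinations of their inverses*. We know of no earlier result that decides the question for a nonpolyhedral cone.

Call the $i$-th block an *apex block* if $x_i^*=s_i^*=0$. Under the standing assumption of strong regularity, we prove the following.

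(i) If every apex block has dimension at most three, then $z^*$ is consistent. It is also consistent whenever $n=1$.

(ii) For every $k\ge4$, consistency can fail with $n=2$ and one apex block of dimension $k$. So for this question $n=1$ does lose generality. With nine further nonnegative variables, it fails along the iterates of the algorithm of [5], from an open set of starting points.

(iii) In all dimensions, the product of a limit of (3) with any one vector, on either side, is reproduced by some element of $\partial z(\theta^*)$.

(iv) For strictly convex quadratic programs over $K^k$, every Chen-Mangasarian smoothing is consistent if $k\le2$, and only CHKS, up to scale, is consistent if $k=3$. If $k\ge4$, no $C^1$ smoothing of the Jordan absolute value is consistent for all such programs.

Section 2 describes the limits of (3) and reduces the question to one block. Section 3 proves (i) and (iii), Section 4 proves (ii), and Section 5 proves (iv).

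Coordinates within a block are numbered from $0$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and conv for the convex hull. The notation $Q\succ0$ means that $Q$ is symmetric positive definite. A *symmetric contraction* is a symmetric matrix with eigenvalues in $[-1,1]$.

## 2. Preliminaries and Sensitivity Matrices

We begin with one cone $K^k$, $k\ge2$. For a unit vector $u\in R^{k-1}$, let

$$r_u=\tfrac1{\sqrt2}(1,u),\qquad E_u=I-r_ur_u^T-r_{-u}r_{-u}^T,$$

$$[u;g_1,g_2,g_3]:=g_1r_{-u}r_{-u}^T+g_2r_ur_u^T+g_3E_u,\qquad \Gamma(u,t):=[u;-1,1,t].$$

A vector $v=(v_0,\|\bar v\|u)$ has spectral values $\lambda_1=v_0-\|\bar v\|$ and $\lambda_2=v_0+\|\bar v\|$. It is *invertible* if $\lambda_1\lambda_2\ne0$. A real function $g$ acts on it by

$$g(v)=\tfrac12g(\lambda_1)(1,-u)+\tfrac12g(\lambda_2)(1,u).$$

The vectors $v_\pm=(|v|\pm v)/2$ lie in $K^k$ and are orthogonal. Jordan multiplication by $v$ has the matrix

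$$L_v=\begin{pmatrix}v_0&\bar v^T\\ \bar v&v_0I\end{pmatrix}=\Big[u;\lambda_1,\lambda_2,\frac{\lambda_1+\lambda_2}2\Big].$$

The set $\mathcal P=\{\exp L_h:h\in R^k\}$ consists of all symmetric positive definite automorphisms of $K^k$ [9, Chapter III]. In particular, $T^T\mathcal PT=\mathcal P$ for every automorphism $T$.

Let $w=\sqrt{v^2+4\mu^2e}$ and $w_j=\sqrt{\lambda_j^2+4\mu^2}$. If $\mu>0$ or $v$ is invertible, then $w$ is smooth near $(v,\mu)$, and its derivative in $v$ is [10]

$$G(v,\mu)=L_w^{-1}L_v=\Big[u;\frac{\lambda_1}{w_1},\frac{\lambda_2}{w_2},\frac{\lambda_1+\lambda_2}{w_1+w_2}\Big]. \tag{4}$$

For $k=1$ we have $G=v/w$. Let $\mathcal B(v^*)$ be the set of limits of $G(v,0)$ as invertible $v\to v^*$. Let $\mathcal L(v^*)$ be the set of limits of $G(v,\mu)$ as $v\to v^*$ and $\mu\downarrow0$. Both sets are compact, and $\mathcal B(v^*)\subseteq\mathcal L(v^*)$. For $v^*=0\in R^k$ we write $\mathcal B_k$ and $\mathcal L_k$. The description of $\mathcal B$ below and the final inclusion are known [11].

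**Lemma 2.1** (i) If $v^*$ is invertible, both sets equal $\{G(v^*,0)\}$.

(ii) If $v^*\ne0$ is not invertible, or if $k=1$ and $v^*=0$, then $\mathcal B(v^*)=\{\varepsilon I,\varepsilon(I-2rr^T)\}$ for a sign $\varepsilon$ and a unit vector $r$. The set $\mathcal L(v^*)$ lies on the segment between these two matrices.

(iii) For $k\ge2$,

$$\mathcal B_k=\{I,-I\}\cup\{\Gamma(u,t):\|u\|=1,\ |t|\le1\}.$$

The set $\mathcal L_k$ contains all matrices $\tanh L_h$. Each of its other elements lies in $\mathcal L(v')$ for some $v'\ne0$, and $\mathcal B(v')\subseteq\mathcal B_k$.

In all cases, $\mathcal L(v^*)\subseteq\operatorname{conv}\mathcal B(v^*)$.

**Proof** Part (i) is continuity. In (ii), only the eigenvalue of (4) that belongs to the vanishing spectral value can fail to converge, and the others tend to a common sign.

For invertible $v$, the matrix $G(v,0)$ is $\pm I$ if $|v_0|>\|\bar v\|$ and is $\Gamma(u,v_0/\|\bar v\|)$ otherwise. This gives $\mathcal B_k$. For $\mu>0$, substituting $\lambda_j=2\mu\sinh\tau_j$ in (4) gives

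$$G(v,\mu)=\tanh L_h,\qquad h=\operatorname{arsinh}(v/2\mu).$$

Thus sequences with $v/\mu$ bounded produce exactly the matrices $\tanh L_h$. If $\|v\|/\mu\to\infty$, we divide $(v,\mu)$ by $\|v\|$, which does not change $G$. A subsequence then shows that the limit lies in $\mathcal L(v')$ with $\|v'\|=1$.

Finally, the triple in (4) satisfies $-1\le g_1\le g_3\le g_2\le1$. Hence (4) is a convex combination of $-I$, $\Gamma(u,-1)$, $\Gamma(u,1)$ and $I$. □

For a product of cones, $G$ is block diagonal and all these objects are formed blockwise. With $v=x-s$, the Newton matrix is $W(G(v,\mu))$ and the matrix (3) is $S(G(v,\mu))$, where

$$W(G)=\begin{pmatrix}A&0&0\\0&A^T&I\\I-G&0&I+G\end{pmatrix},\qquad S(G)=W(G)^{-1}\begin{pmatrix}I&0\\0&I\\0&0\end{pmatrix}.$$

We use the fact that a generalized Jacobian is unchanged when a null set is discarded in its definition [8]. Let $v^*=x^*-s^*$. Strong regularity then says that $W$ is nonsingular on $\operatorname{conv}\mathcal B(v^*)$, and the limits of (3) form the set $S(\mathcal L(v^*))$.

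Each of these limits is also a limit of derivatives of central points. Indeed, $((w+v)/2,\,y,\,(w-v)/2)$ solves (2) for nearby data and has the same $G$ as $z$.

Our model for an apex block is the quadratic program

$$\xi_Q(f)=\arg\min\{\tfrac12\xi^TQ\xi-f^T\xi:\xi\in K^k\},\qquad Q\succ0. \tag{5}$$

Its optimality conditions are $Q\xi-\eta=f$ and $\xi+\eta=|\xi-\eta|$. Their linearization has the form

$$Q\xi-\eta=f,\qquad \xi+\eta=G(\xi-\eta). \tag{6}$$

If $G$ is a symmetric contraction, the second equation implies $\xi^T\eta\le0$. Therefore (6) is uniquely solvable, with

$$\xi=D_Q(G)f,\qquad D_Q(G):=[(I-G)+(I+G)Q]^{-1}(I+G).$$

When $I+G$ is nonsingular,

$$D_Q(G)=(Q+P)^{-1},\qquad P=(I+G)^{-1}(I-G). \tag{7}$$

For $G=\tanh L_h$ we have $P=\exp(-2L_h)\in\mathcal P$. We put $C_Q=\operatorname{conv}D_Q(\mathcal B_k)$.

**Lemma 2.2** (i) $\partial z(\theta^*)=\operatorname{conv}S(\mathcal B(v^*))$.

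(ii) $\partial\xi_Q(f)\subseteq C_Q$ for every $f$, with equality at $f=0$.

**Proof** By Clarke's inverse function theorem [6, Theorem 7.1.1], $z(\theta)$ is locally unique and Lipschitz. It is globally unique because the solution set is convex. The data are recovered from the solution by the Lipschitz map

$$\Theta(v,y)=(Av_+,\ A^Ty+v_-)$$

between spaces of equal dimension. So the data for which some block of $v$ is not invertible form a null set. At all other data near $\theta^*$, the classical implicit function theorem gives $z'(\theta)=S(G(v,0))$. Conversely, every blockwise invertible $v$ near $v^*$ occurs, for the data $\Theta(v,y^*)$. This proves (i).

The same argument, applied to the Lipschitz map $\xi_Q$ with $f=Qv_+-v_-$, proves (ii). □

The next lemma is the mechanism behind the polyhedral case.

**Lemma 2.3** If $M_t=M_0+tpq^T$ is nonsingular for $0\le t\le1$, then $M_t^{-1}$ lies on the segment between $M_0^{-1}$ and $M_1^{-1}$.

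**Proof** With $\gamma=q^TM_0^{-1}p$, we have $1+t\gamma>0$ and

$$M_t^{-1}=M_0^{-1}-\frac{t}{1+t\gamma}M_0^{-1}pq^TM_0^{-1}.$$

The fraction increases with $t$. □

Lemma 2.3 applies to $S$ and to $D_Q$, since the latter is a block of the inverse of the matrix of (6).

Call a symmetric contraction $G$ *admissible* if $D_Q(G)\in C_Q$ for every $Q\succ0$. Lemmas 2.1 and 2.3 have two consequences.

(a) Every element of $\mathcal L_k$ that is not of the form $\tanh L_h$ is admissible.

(b) For $k=1$, every $G\in[-1,1]$ is admissible. For $k=2$, so is every $g_1r_{-1}r_{-1}^T+g_2r_1r_1^T$ with $|g_1|,|g_2|\le1$. Indeed, the four choices $g_j=\pm1$ make up $\mathcal B_2$, and Lemma 2.3 can be applied twice.

**Lemma 2.4** Let block $i$ be an apex block, and fix $G_j\in\operatorname{conv}\mathcal B(v_j^*)$ for $j\ne i$. Then there are matrices $S_0,U,V$ and $Q\succ0$ such that

$$S(G)=S_0+UD_Q(G_i)V\qquad\text{for all } G_i\in\operatorname{conv}\mathcal B_{k_i}.$$

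**Proof** In the linear system that defines $\dot z=S(G)\dot\theta$, replace the equation containing $G_i$ by $\dot x_i=\xi$. Up to a row scaling, this is the matrix for $G_i=-I$, so it is nonsingular. Write the solution as $\dot z=S_0\dot\theta+U\xi$ and its component $\dot s_i$ as $Q\xi-V\dot\theta$.

Take $\dot\theta=0$, and let $\dot z,\dot z'$ be the solutions for $\xi,\xi'$. Then $\dot x^T\dot s'=0$. For $j\ne i$ and $\dot v=\dot x-\dot s$, we have

$$2\dot x_j=(I+G_j)\dot v_j,\qquad 2\dot s_j=-(I-G_j)\dot v_j.$$

Hence

$$\xi^TQ\xi'=\tfrac14\sum_{j\ne i}\dot v_j^T(I-G_j^2)\dot v_j',$$

so $Q$ is symmetric positive semidefinite. It is nonsingular because $W$ is nonsingular for $G_i=I$, which imposes $\dot s_i=0$.

Restoring the deleted equation gives (6) with $f=V\dot\theta$. Thus $\xi=D_Q(G_i)V\dot\theta$. □

We close the section by restating the method of [5].

**Algorithm 2.1** (Chi and Chen)

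**Step 0** Take $\sigma,\delta\in(0,1)$, $\beta>0$, and a pair $(z,\mu)$ with $\mu>0$ and $\|\Phi(z,\mu)\|\le\beta\mu$.

**Step 1** Terminate if $z$ is optimal.

**Step 2** Find $\Delta z$ from $\Phi(z,\mu)+\Phi'(z,\mu)(\Delta z,-\sigma\mu)=0$.

**Step 3** Replace $(z,\mu)$ by $(z+\alpha\Delta z,(1-\sigma\alpha)\mu)$, with the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ that preserves the inequality in Step 0. Return to Step 1.

## 3. Consistency Analysis

Rank-one steps settle dimensions one and two. In dimension three we study a maximizer of a linear function over the limiting sensitivities. The symmetries of the cone reduce its optimality conditions to a few inequalities between principal minors of $Q$.

For $k=3$, the projector $E_u$ has rank one. By Lemma 2.3, only the matrices $\pm I$ and $\Gamma(u,\pm1)$ are needed to generate $C_Q$. Solving (6) for these matrices shows that $C_Q$ is the convex hull of

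$$0,\qquad Q^{-1},\qquad \frac{rr^T}{r^TQr},\qquad Q^{-1}-\frac{Q^{-1}rr^TQ^{-1}}{r^TQ^{-1}r}, \tag{8}$$

where $r$ runs over the nonzero boundary points of $K^3$. Consequently, for every automorphism $T$ of $K^3$ and every $P\succ0$,

$$T\,C_{T^TQT}\,T^T=C_Q,\qquad T(T^TQT+T^TPT)^{-1}T^T=(Q+P)^{-1}. \tag{9}$$

**Lemma 3.1** Every element of $\mathcal L_3$ is admissible.

**Proof** Suppose that $D_Q(\mathcal L_3)\not\subseteq C_Q$. By separation, there is a symmetric $Y$ such that the maximum of $\langle Y,\cdot\rangle$ over the compact set $D_Q(\mathcal L_3)$ exceeds its maximum over $C_Q$. By (a) and (7), the first maximum is attained at $(Q+P)^{-1}$ for some $P\in\mathcal P$. Applying (9) with $T=P^{-1/2}$, we may assume that $P=I$ maximizes $\langle Y,(Q+P)^{-1}\rangle$ over $\mathcal P$.

Put $D=(Q+I)^{-1}$ and $Z=DYD\ne0$. Differentiating along $P=\exp(\varepsilon L_h)$ gives $\langle Z,L_h\rangle=0$ for every $h$. Thus $\operatorname{tr}Z=0$ and $Z_{01}=Z_{02}=0$. After a rotation of the last two coordinates,

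$$Z=\operatorname{diag}(a_0,a_1,a_2),\qquad a_0+a_1+a_2=0.$$

For every $X\in C_Q$,

$$0>\langle Y,X-D\rangle=\langle Z,(Q+I)X(Q+I)\rangle-\langle Z,Q\rangle.$$

Define $F(Q,Z)=(Q+I)Z(Q+I)-\langle Z,Q\rangle Q$. Substituting the four types of matrices in (8), we obtain

$$\langle Z,Q\rangle>0,\qquad r^TF(Q,Z)r<0, \tag{10}$$

$$\langle -Z,Q^{-1}\rangle>0,\qquad r^TF(Q^{-1},-Z)r<0 \tag{11}$$

for every nonzero boundary point $r$. These conditions are invariant under $(Q,Z)\mapsto(Q^{-1},-Z)$. We may therefore assume that exactly one $a_j$ is positive.

Let $q_j=Q_{jj}>0$, and let $m_j>0$ be the minor of $Q$ obtained by deleting row and column $j$. The diagonal entries of $F(Q,Z)$ are

$$F_{jj}=a_j(1+2q_j)-\sum_{l\ne j}a_l(q_jq_l-Q_{jl}^2).$$

Adding (10) for $r=(1,1,0)$ and $r=(1,-1,0)$ gives $F_{00}+F_{11}<0$. Likewise, $F_{00}+F_{22}<0$. Since $\operatorname{tr}Z=0$, these inequalities read

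$$2(a_0q_0+a_1q_1)<a_2(1+m_0+m_1-m_2), \tag{12}$$

$$2(a_0q_0+a_2q_2)<a_1(1+m_0+m_2-m_1). \tag{13}$$

The matrix $Q^{-1}$ has diagonal entries $m_j/\det Q$ and corresponding minors $q_j/\det Q$. So the counterpart of (13) obtained from (11) is

$$2(a_0m_0+a_2m_2)>a_1(\det Q+q_0+q_2-q_1). \tag{14}$$

Assume first that $a_0>0$, so that $a_1,a_2\le0$. The left sides of (12) and (13) are at least $\langle Z,Q\rangle>0$. Then (12) forces $m_2>m_1$ and (13) forces $m_1>m_2$, a contradiction.

Otherwise, after scaling $Z$ and possibly exchanging the last two coordinates, we have $a_1=1$ and $a_0,a_2\in[-1,0]$. Now (12) and (14) imply, respectively,

$$2(q_1-q_0)<|a_2|m_2,\qquad q_1-q_0>2|a_2|m_2.$$

Hence $4|a_2|m_2<|a_2|m_2$, which is again impossible. □

**Theorem 3.2** Let $z^*$ be strongly regular. Suppose that every apex block has dimension at most three, or that $n=1$. Then $z^*$ is consistent, and $\partial z(\theta^*)$ is exactly the convex hull of the limits of (3).

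**Proof** Suppose first that the apex blocks have dimension at most three. Let $G\in\mathcal L(v^*)$ and fix a block $i$. We claim that $S(G)$ is a convex combination of matrices $S(G')$ with $G_i'\in\mathcal B(v_i^*)$ and $G'_j=G_j$ for $j\ne i$.

If $v_i^*\ne0$, the claim follows from Lemmas 2.1 and 2.3. If $v_i^*=0$, then $G_i$ is admissible by (b) or Lemma 3.1, and the claim follows from Lemma 2.4. Treating the blocks in turn and using Lemma 2.2, we get

$$S(G)\in\operatorname{conv}S(\mathcal B(v^*))=\partial z(\theta^*).$$

The assertion about the convex hull follows from $\mathcal B(v^*)\subseteq\mathcal L(v^*)$.

Now let $n=1$. By Lemma 2.1(i), it suffices to show that $v^*$ is invertible. If it is not, $\mathcal B(v^*)$ contains a pair $\varepsilon I$, $\varepsilon(I-2rr^T)$. The matrix $W(-I)$ annihilates every vector $(0,y,-A^Ty)$, so $\varepsilon=1$. Nonsingularity of $W(I)$ forces $\ker A=\{0\}$, so $A$ is square and nonsingular. But then $W(I-2rr^T)$ annihilates $(0,-A^{-T}r,r)$, contrary to strong regularity. □

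A weaker statement holds in all dimensions. In the terminology of [14], the limits belong to the plenary hull of $\partial z(\theta^*)$.

**Theorem 3.3** Let $z^*$ be strongly regular, and let $S$ be a limit of (3). Then $Sd\in\partial z(\theta^*)d$ for every vector $d$. Moreover, for every real $C^1$ function $\psi$,

$$S^T\nabla\psi(z^*)\in\partial(\psi\circ z)(\theta^*).$$

**Proof** We first show that $(Q+P)^{-1}f\in C_Qf$ for all $k\ge2$, $Q\succ0$, $P\in\mathcal P$ and $f\in R^k$. Put $T=P^{-1/2}$ and $h=T^{-1}(Q+P)^{-1}f$. Each of the pairs $(Th_+,T^{-1}h_-)$ and $(Th_-,T^{-1}h_+)$ consists of orthogonal elements of $K^k$. So these pairs satisfy the optimality conditions of (5) for

$$f'=QTh_+-T^{-1}h_-,\qquad f''=QTh_--T^{-1}h_+,$$

respectively. Therefore

$$f'-f''=f,\qquad \xi_Q(f')-\xi_Q(f'')=(Q+P)^{-1}f.$$

The mean value theorem [6, Proposition 2.6.5] and Lemma 2.2(ii) place the last vector in $C_Qf$.

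Together with (a), this gives $D_Q(G)f\in C_Qf$ for every $G\in\mathcal L_k$. The blockwise argument of Theorem 3.2, applied to the vector $S(G)d$, now proves the first assertion.

Let $p=\nabla\psi(z^*)$. For every $d$ we have

$$p^TSd\le\max\{p^TXd:X\in\partial z(\theta^*)\}.$$

By separation, $S^Tp\in\partial z(\theta^*)^Tp$. This set equals $\partial(\psi\circ z)(\theta^*)$ by the chain rule [6, Theorem 2.6.6]. □

## 4. Inconsistency in Dimension Four and Higher

We now find a linear inequality that holds for all true derivatives and fails for a limit of smoothed ones. Only diagonal entries are needed.

**Lemma 4.1** Let $k\ge2$ and $Q=\operatorname{diag}(q_0,\dots,q_{k-1})\succ0$. For $1\le j\le k-1$ and $\tau\in[0,\infty]$, define $d^{j,\tau}\in R^k$ by

$$d^{j,\tau}_0=d^{j,\tau}_j=\frac1{q_0+q_j},\qquad d^{j,\tau}_l=\frac1{q_l+\tau}\quad(l\ne0,j).$$

Then the diagonal of every $X\in C_Q$ is a convex combination of $0$, the diagonal of $Q^{-1}$, and the vectors $d^{j,\tau}$.

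**Proof** We have $D_Q(-I)=0$ and $D_Q(I)=Q^{-1}$. Consider $X=D_Q(\Gamma(u,t))$ with $t>-1$, and put $\tau=(1-t)/(1+t)$. The second equation of (6) says that

$$r_{-u}^T\xi=0,\qquad r_u^T\eta=0,\qquad E_u\eta=-\tau E_u\xi.$$

Let the columns of $N$ be an orthonormal basis of $r_{-u}^\perp$. On this subspace, $E_u$ and $\operatorname{diag}(-1,1,\dots,1)$ define the same quadratic form. Hence

$$X=N(N^TMN)^{-1}N^T,\qquad M=\operatorname{diag}(q_0-\tau,\ q_1+\tau,\dots,q_{k-1}+\tau).$$

It follows that $X_{ll}=\partial\log\det(N^TMN)/\partial q_l$. In terms of the adjugate of $M$,

$$\det(N^TMN)=r_{-u}^T(\operatorname{adj}M)r_{-u}=\sum_{j\ge1}u_j^2\Delta_j,\qquad \Delta_j=\tfrac12(q_0+q_j)\prod_{l\ne0,j}(q_l+\tau)>0.$$

The gradient of $\log\Delta_j$ with respect to $(q_0,\dots,q_{k-1})$ is $d^{j,\tau}$. Thus the diagonal of $X$ is the average of the $d^{j,\tau}$ with weights proportional to $u_j^2\Delta_j$. The case $t=-1$ follows by continuity. □

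For $k\ge4$, define

$$\ell(X)=11X_{00}-9X_{11}-9X_{22}+4X_{33}.$$

**Lemma 4.2** Let $k\ge4$ and $Q=\operatorname{diag}(q_0,6,6,1,\dots,1)$ with $0<q_0\le4$. Then $\ell\ge0$ on $C_{\rho Q}$ for every $\rho>0$, whereas $\ell((Q+31I)^{-1})<0$.

**Proof** Scaling $Q$ and $\tau$ by $\rho$ divides the vectors of Lemma 4.1 by $\rho$, so we may take $\rho=1$. We apply $\ell$ directly to diagonals. Clearly $\ell(0)=0$ and $\ell(Q^{-1})=11/q_0+1>0$. The Cauchy-Schwarz inequality gives

$$\frac9{6+\tau}\le\frac4{1+\tau}+\frac15.$$

Consequently,

$$\ell(d^{j,\tau})=\frac2{q_0+6}-\frac9{6+\tau}+\frac4{1+\tau}\ge0\qquad(j=1,2),$$

$$\ell(d^{3,\tau})=\frac{15}{q_0+1}-\frac{18}{6+\tau}\ge0,$$

$$\ell(d^{j,\tau})=\frac{11}{q_0+1}-\frac{18}{6+\tau}+\frac4{1+\tau}\ge\frac{11}5-\frac32-\frac15>0\qquad(j\ge4).$$

On the other hand, $\ell((Q+31I)^{-1})<15/31-18/37<0$. □

**Theorem 4.3** Let $k\ge4$.

(i) There is an SOCP with $K=K^k\times K^{k+2}$ whose solution is strongly regular and not consistent. Its only apex block is the first.

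(ii) There is an SOCP with $K=K^k\times(K^1)^9\times K^{k+11}$ whose solution $z^*$ is strongly regular and has the following property. For every choice of $\sigma,\delta,\beta$, there is a nonempty open set of starting pairs from which Algorithm 2.1 takes unit steps and converges to $z^*$, while the matrices (3) at its iterates converge to a matrix outside $\partial z(\theta^*)$. The last block is not an apex block.

**Proof** Take $\nu=0$ for (i) and $\nu=9$ for (ii). Let $\hat K=K^k\times(K^1)^\nu$, with unit element $\hat e$. Let $e_1,e_2$ be the coordinate vectors numbered $1$ and $2$ in the first block, and set

$$\hat Q=I+3\hat e\hat e^T+5e_1e_1^T+5e_2e_2^T,\qquad B=\hat Q^{1/2}.$$

Consider the SOCP

$$\min\{t:\ t-t'=1,\ \ p-B\xi=0,\ \ \xi\in\hat K,\ \ (t,t',p)\in K^{k+\nu+2}\}, \tag{15}$$

which amounts to minimizing $\frac12+\frac12\xi^T\hat Q\xi$ over $\hat K$. With multipliers $(y_0,\bar y)$, the dual slack is $(B\bar y;\,1-y_0,\,y_0,\,-\bar y)$. Both problems are strictly feasible. A solution is

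$$\xi^*=0,\qquad (t^*,t'^*,p^*)=(\tfrac12,-\tfrac12,0),\qquad (y_0^*,\bar y^*)=(\tfrac12,0).$$

The blocks of $\hat K$ are apex blocks. In the last block, $v^*=(0,-1,0)$ is invertible and $G=\Gamma((-1,0),0)$.

Perturb the cost of $\xi$ in the direction $-f$. The linearized equations of the last block and the linear constraints give

$$\dot t=\dot t'=\dot y_0=0,\qquad \dot{\bar y}=\dot p=B\dot\xi. \tag{16}$$

What remains is (6) with the matrix $\hat Q$. It is uniquely solvable for every symmetric contraction, so $z^*$ is strongly regular.

Now let $f$ be supported on the first block, and eliminate the scalar blocks from (6). A scalar block with $G_j=-1$ has $\dot\xi_j=0$ and drops out. Any other scalar block adds a nonnegative number to its diagonal entry of $\hat Q$, as in (7). The scalars are coupled to the first block only through its coordinate $0$. The resulting Schur complement is therefore

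$$Q=\operatorname{diag}(q_0,6,6,1,\dots,1),\qquad 0<q_0\le4,$$

where $q_0$ depends on the scalar blocks of $G$. Let $X(S)$ be the negative of the submatrix of $S$ that maps the first block of $\dot c$ to the first block of $\dot x$. We have shown that $X(S(G))=D_Q(G_1)$. By Lemmas 2.2 and 4.2,

$$\ell(X(S))\ge0\qquad\text{for all }S\in\partial z(\theta^*). \tag{17}$$

Let $\hat G\in\mathcal L(v^*)$ equal $-\frac{15}{16}I$ on all apex blocks. By (7), $X(S(\hat G))=(Q+31I)^{-1}$, which violates (17). Thus $S(\hat G)\notin\partial z(\theta^*)$, and (i) is proved.

For (ii), it remains to show that $G$ tends to $\hat G$ along the iterates. Since $\nu=9$, we have $\hat Q\hat e=31\hat e$. Let $\zeta$ be the direction that preserves the linear equations of (2) and satisfies (16) with $\dot\xi=\hat e/\sqrt{31}$. Its dual slack on $\hat K$ is $\sqrt{31}\,\hat e$. Put $\bar z(\mu)=z^*+\mu\zeta$.

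At $(\bar z(\mu),\mu)$, every apex block satisfies $\phi=0$ and $G=-\frac{15}{16}I$. In the last block, $\phi$ is smooth near $(z^*,0)$, and its derivative along $(\zeta,1)$ vanishes there. Hence $\Phi(\bar z(\mu),\mu)=O(\mu^2)$.

Let $z=\bar z(\mu)+\mu\epsilon$ with $\|\epsilon\|\le1$ and $\mu$ small, and put $\mu^+=(1-\sigma)\mu$. The full Newton step $z^+$ is the zero of the affine map

$$\Lambda(z')=\Phi(z,\mu)+\Phi'(z,\mu)(z'-z,\ \mu^+-\mu).$$

We estimate $\Lambda(\bar z(\mu^+))$. Its components for the linear equations vanish. Its last block is $O(\mu^2)$ by Taylor's theorem. On an apex block $i$, the function $\phi$ is positively homogeneous in $(x_i,s_i,\mu)$. Writing $\zeta_i,\epsilon_i$ for the $(x_i,s_i)$-components, Euler's identity shows that this block equals

$$\mu^+\big[\phi(\zeta_i+\epsilon_i,1)-\phi'(\zeta_i+\epsilon_i,1)(\epsilon_i,0)\big]=\mu^+O(\|\epsilon\|^2),$$

because $\phi(\zeta_i,1)=0$.

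The inverse Newton matrices are bounded near $(z^*,0)$, and $\Phi$ is Lipschitz. So, writing $z^+=\bar z(\mu^+)+\mu^+\epsilon^+$, there is $C\ge1$ such that for all small $\mu$

$$\|\epsilon^+\|\le C(\|\epsilon\|^2+\mu),\qquad \|\Phi(z,\mu)\|\le C\mu(\|\epsilon\|+\mu). \tag{18}$$

Let $\rho=\min\{1,\beta\}/(2C)$. Start with $\|\epsilon\|<\rho$ and a sufficiently small $\mu<\rho/(2C)$. By (18), these bounds persist, the inequality in Step 0 always holds, and every unit step is accepted. The algorithm does not terminate, because $\|\zeta\|>\rho$ gives $z\ne z^*$. Finally, $\|\epsilon^+\|\le\frac12\|\epsilon\|+C\mu$ and $\mu\to0$ imply $\epsilon\to0$. Hence $z\to z^*$ and $G\to\hat G$. □

## 5. Other Smoothing Functions

One might hope to avoid Theorem 4.3 by choosing another smoothing function. By a *smoothing on $K^k$* we mean any family of $C^1$ maps $w_\mu:R^k\to R^k$ that converges to $|\cdot|$ uniformly on bounded sets as $\mu\downarrow0$.

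A smoothing replaces the optimality conditions of (5) by

$$Q\xi-\eta=f,\qquad \xi+\eta=w_\mu(\xi-\eta).$$

Every $v$ occurs as $\xi-\eta$ for some $f$, and this $f$ tends to $0$ with $(v,\mu)$. The associated sensitivity is $D_Q(w_\mu'(v))$. We call the smoothing *consistent* if, for every $Q\succ0$, this matrix is defined for all small $(v,\mu)$ and its distance from $\partial\xi_Q(0)=C_Q$ tends to zero with $(v,\mu)$.

The *Chen-Mangasarian smoothings* are the maps $w_\mu(v)=\mu g(v/\mu)$, where $g:R\to R$ is convex and $C^1$, and $g(\lambda)-|\lambda|\to0$ as $|\lambda|\to\infty$. They include CHKS and the log-exponential smoothing. For $\lambda_1<\lambda_2$, their derivative is [10]

$$w_1'(v)=\Big[u;\ g'(\lambda_1),\ g'(\lambda_2),\ \frac{g(\lambda_2)-g(\lambda_1)}{\lambda_2-\lambda_1}\Big], \tag{19}$$

and it is $g'(v_0)I$ when $\lambda_1=\lambda_2$. Since $w_\mu'(\mu v)=w_1'(v)$, such a smoothing is consistent exactly when all the matrices $w_1'(v)$ are admissible.

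**Lemma 5.1** If $k\ge2$, $G$ is admissible and $Ge=0$, then $G=0$.

**Proof** Admissibility is preserved by orthogonal transformations of the last $k-1$ coordinates. So we may assume $G=\operatorname{diag}(0,g_1,\dots,g_{k-1})$.

Fix $j\ge1$. Let $Q$ be diagonal, with $q_j=2\varepsilon$ and all other diagonal entries equal to $\varepsilon>0$. Lemma 4.1 shows that $X_{00}\ge X_{jj}$ on $C_Q$. For $X=D_Q(G)$ this says

$$\frac1{1+\varepsilon}\ge\frac{1+g_j}{1-g_j+2\varepsilon(1+g_j)}.$$

Letting $\varepsilon\downarrow0$ gives $g_j\le0$.

The identity $D_{Q^{-1}}(-G)=Q-QD_Q(G)Q$ follows from (7) when $I\pm G$ are nonsingular. By continuity, it holds for all symmetric contractions. Since $-\mathcal B_k=\mathcal B_k$, the matrix $-G$ is also admissible. Hence $g_j\ge0$ as well. □

**Theorem 5.2** (i) For $k\le2$, every Chen-Mangasarian smoothing on $K^k$ is consistent.

(ii) A Chen-Mangasarian smoothing on $K^3$ is consistent if and only if $g(\lambda)=\sqrt{\lambda^2+4\gamma}$ for some $\gamma>0$.

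(iii) For $k\ge4$, no smoothing on $K^k$ is consistent.

**Proof** (i) Since $|g'|\le1$, this is statement (b) of Section 2.

(ii) Sufficiency is Lemma 3.1. For necessity, consider the nonempty open interval on which $|g'|<1$. There the equations

$$\alpha=\tfrac12(g(\lambda)+\lambda),\qquad \psi(\alpha)=\tfrac12(g(\lambda)-\lambda)$$

define a $C^1$ function $\psi$ on an open interval, with $\psi'=(g'-1)/(g'+1)<0$. This derivative tends to $-\infty$ at the left end of the interval and to $0$ at the right end.

Take $\alpha_1<\alpha_2$ in the interval. By (7), the matrix (19) corresponds to $P=[u;p_1,p_2,p_3]$, where

$$p_1=-\psi'(\alpha_1),\qquad p_2=-\psi'(\alpha_2),\qquad p_3=-\frac{\psi(\alpha_2)-\psi(\alpha_1)}{\alpha_2-\alpha_1}.$$

The matrix $T=[u;p_1^{-1/2},p_2^{-1/2},(p_1p_2)^{-1/4}]$ belongs to $\mathcal P$, and

$$TPT=[u;1,1,p_3/\sqrt{p_1p_2}].$$

By (9), the contraction $(I+TPT)^{-1}(I-TPT)$ is admissible. It annihilates $e$, so it vanishes by Lemma 5.1. Therefore $p_3^2=p_1p_2$. For fixed $\alpha_1$ and $\alpha>\alpha_1$, this means

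$$\frac{d}{d\alpha}\,\frac1{\psi(\alpha)-\psi(\alpha_1)}=\frac{d}{d\alpha}\,\frac1{\psi'(\alpha_1)(\alpha-\alpha_1)}.$$

Thus $\psi$ is fractional linear to the right of every $\alpha_1$, and hence on its whole interval. The limits of $\psi'$ at the two ends force

$$\psi(\alpha)=\psi_\infty+\frac{\gamma}{\alpha-\alpha_\infty}\quad\text{on }(\alpha_\infty,\infty),\qquad\gamma>0.$$

Then $\lambda=\alpha-\psi(\alpha)$ ranges over $R$, and $g(\lambda)-|\lambda|\to0$ gives $\alpha_\infty=\psi_\infty=0$. Hence $g(\lambda)^2-\lambda^2=4\alpha\psi(\alpha)=4\gamma$.

(iii) Suppose that $w_\mu$ is consistent. The function $e^T|v|=\max\{|v_0|,\|\bar v\|\}$ has its unique minimum at $0$. So minimizers $v_\mu$ of $e^Tw_\mu$ over the closed unit ball tend to $0$. For small $\mu$ they are interior, and

$$w_\mu'(v_\mu)^Te=0.$$

Since $D_I(G)=(I+G)/2$, consistency for $Q=I$ shows that $w_\mu'(v_\mu)$ approaches $\operatorname{conv}\mathcal B_k$. A subsequence therefore converges to a symmetric contraction $G$ with $Ge=0$. Consistency for all $Q$ and continuity of $D_Q$ make $G$ admissible. By Lemma 5.1, $G=0$.

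However, for $Q$ as in Lemma 4.2,

$$D_{Q/31}(0)=31(Q+31I)^{-1}\notin C_{Q/31}.$$

So $0$ is not admissible, a contradiction. □
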